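# Completing State Representations by Counting Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

When part of the state of a dynamical system is supplied by hand, a basic question is how much remains to be learned. Jiang, Kulesza, and Singh answered this question for Predictive State Representations (PSRs) by determining the fewest tests and histories needed to complete an arbitrary function $f$ of the past. Their proof builds the relevant part of $f$ on a chosen set of histories, and uses four auxiliary propositions to show that the construction is valid beyond that set. We prove the same theorem with no auxiliary propositions. We work with all histories at once, and both minima then follow from the fact that a spanning set contains a basis. The argument also describes all core sets, which gives a common consistency proof for their three learning algorithms. For the principal angle algorithm we need one more hypothesis than was originally stated, and we show by example that it cannot be dropped.

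## 1 Introduction

A model of a dynamical system must retain enough of the past to predict the future. A PSR does so by tracking the probabilities of a few future events, called tests [1, 2]. The number of tests it needs, like the number of histories needed to learn it, is the linear dimension $\mathrm{rank}(M)$ of the system $M$.

Jiang, Kulesza, and Singh [3] introduced the PSR-$f$, whose state also contains a user-supplied vector $f(h)$. Their main structural result [3, Theorem 2] gives the exact benefit and cost of adding $f$: each relevant dimension of $f$ saves one test, and each irrelevant dimension requires one more history. Most of their proof is spent showing that components of $f$ that look relevant on a core set of histories remain relevant on every other set.

In this work we show that this step can be avoided. We regard tests and coordinates of $f$ as functions on all histories, and select histories only at the end. The relevant part of $f$ is then the intersection of two subspaces, directly from its definition. Minimal core tests are a basis of a quotient space, and minimal core histories are a basis of a dual space. Sec. 3 states the theorem and Appendix A contains its entire proof. Sec. 4 gives consequences for learning, on which that proof does not depend.

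## 2 Background

We use the setting of [3]. A system $M$ emits observations from a finite set $\mathcal O$, and $P(x)$ is the probability that its output begins with $x\in\mathcal O^*$. The empty sequence is $\epsilon$. For tests $\mathcal T\subseteq\mathcal O^*$, histories $\mathcal H\subseteq\mathcal O^*$, and any function $f:\mathcal O^*\to\mathbb R^m$, define

$$P_{\mathcal T,\mathcal H}=[P(ht)]_{t\in\mathcal T,\,h\in\mathcal H},\qquad P_{f,\mathcal H}=[P(h)f(h)]_{h\in\mathcal H},\qquad A_{\mathcal T,\mathcal H}=\begin{bmatrix}P_{\mathcal T,\mathcal H}\\ P_{f,\mathcal H}\end{bmatrix}.$$

Columns are always indexed by histories, and histories of probability zero are allowed.

The linear dimension is $\mathrm{rank}(M)=\mathrm{rank}(P_{\mathcal O^*,\mathcal O^*})$, which we take to be finite. (Otherwise no finite set is core, and both formulas in Theorem 1 give $\infty$.) A set $\mathcal T$ is *core for $M$* if $\mathrm{rank}(P_{\mathcal T,\mathcal H})=\mathrm{rank}(M)$ for some $\mathcal H$.

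## 3 PSR-$f$: Rank and Core

The state of a PSR-$f$ consists of $[P(t|h)]_{t\in\mathcal T}$ together with $f(h)$. The following definitions restate Definitions 1–5 of [3].

**Definition 1.** *$(\mathcal T,\mathcal H)$ are core w.r.t. $f$ if $\mathrm{rank}(A_{\mathcal T,\mathcal H})=\sup_{\mathcal T',\mathcal H'}\mathrm{rank}(A_{\mathcal T',\mathcal H'})$. A single set is core w.r.t. $f$ if it belongs to such a pair.*

**Definition 2** (Linear Relevance). *A function $g:\mathcal O^*\to\mathbb R^n$ is linearly relevant if $\mathrm{rowspace}(P_{g,\mathcal H})\subseteq\mathrm{rowspace}(P_{\mathcal T,\mathcal H})$ for every $\mathcal H$, where $\mathcal T$ is core for $M$.*

**Definition 3** (Ranks). *Let $\mathrm{rank}(g)=\sup_{\mathcal H}\mathrm{rank}(P_{g,\mathcal H})$. Choose $U\in\mathbb R^{m\times n}$, with $n$ as large as possible, such that $U^\top f$ is linearly relevant and has rank $n$. Then $\mathrm{rank}(f;M)=\mathrm{rank}(U^\top f)$.*

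**Theorem 1** ([3, Theorem 2]). *For every $f$, the smallest $\mathcal T$ and $\mathcal H$ that are core w.r.t. $f$ have sizes*

$$|\mathcal T|=\mathrm{rank}(M)-\mathrm{rank}(f;M),\qquad |\mathcal H|=\mathrm{rank}(M)+\mathrm{rank}(f)-\mathrm{rank}(f;M).$$

The proof is in Appendix A. It uses the following spaces of real functions on $\mathcal O^*$:

$$S_{\mathcal T}=\mathrm{rowspace}(P_{\mathcal T,\mathcal O^*}),\qquad S=S_{\mathcal O^*},\qquad F=\mathrm{rowspace}(P_{f,\mathcal O^*}),\qquad W=S+F.$$

Here $S$ is what must be predicted and $F$ is what the user provides. The proof shows that $\mathrm{rank}(f;M)=\dim(S\cap F)$, and that $(\mathcal T,\mathcal H)$ are core w.r.t. $f$ exactly when

$$\textbf{(a)}\ \ S_{\mathcal T}+F=W,\qquad\qquad \textbf{(b)}\ \ \text{no nonzero function in }W\text{ vanishes on all of }\mathcal H.$$

These conditions explain why the two formulas differ. Tests only have to supply what $F$ lacks, whereas histories have to distinguish all functions in $W$, including the irrelevant ones.

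## 4 Consequences for Spectral Learning

Fix finite $\mathcal T$ and $\mathcal H$, and write $A=A_{\mathcal T,\mathcal H}$. A hat means that $P$ is replaced by empirical frequencies. We use only that $\hat P(x)\to P(x)$ almost surely, and that $\hat P(x)=0$ whenever $P(x)=0$.

**Template** Given a matrix $U=\begin{bmatrix}U_{\mathcal T}\\U_f\end{bmatrix}$ with $k$ columns, the algorithms of [3] compute

$$B_o=U_{\mathcal T}^\top\hat P_{o\mathcal T,\mathcal H}(U^\top\hat A)^+,\qquad \beta_o^\top=\hat P_{o,\mathcal H}(U^\top\hat A)^+,$$

where $o\mathcal T=\{ot:t\in\mathcal T\}$ and $(\cdot)^+$ is the pseudo-inverse. The model predicts $P(o|h)$ by $\beta_o^\top b(h)$, where

$$b(\epsilon)=U_{\mathcal T}^\top\hat P_{\mathcal T,\epsilon}+U_f^\top f(\epsilon),\qquad b(ho)=\frac{B_ob(h)}{\beta_o^\top b(h)}+U_f^\top f(ho).\tag{1}$$

An algorithm is *consistent* if, almost surely, these predictions converge to $P(o|h)$ for all $o$ and all $h$ with $P(h)>0$.

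**Three algorithms** The *naïve* algorithm takes $U=I$. The *basic spectral* algorithm takes the top $k$ left singular vectors of $\hat A$. The *principal angle* algorithm has further parameters $d$ and $\lambda$, and proceeds as follows.

1. Let $L$ hold the top $k$ left singular vectors of $\hat P_{\mathcal T,\mathcal H}$. Let the rows of $Q_{\mathcal T}$ and $Q_f$ be orthonormal bases for the row spaces of $L^\top\hat P_{\mathcal T,\mathcal H}$ and $\hat P_{f,\mathcal H}$.
2. Let $V$ hold the top $d$ right singular vectors of $Q_{\mathcal T}Q_f^\top$, and set $C=\lambda V^\top Q_f\hat P_{f,\mathcal H}^+$.
3. Run the basic spectral algorithm on $f'=Cf$, obtaining $U_{\mathcal T}$ and $U_{f'}$. In terms of $f$, this is the template with $U_f=C^\top U_{f'}$. (The output line of [3, Algorithm 3] omits the factor $\lambda$ from this conversion.)

**Theorem 2** (Consistency). *Let $(\mathcal T,\mathcal H)$ be core w.r.t. $f$.*

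*(i) The naïve algorithm is consistent if $A$ is invertible.*

*(ii) The basic spectral algorithm is consistent if $k=\mathrm{rank}(M)+\mathrm{rank}(f)-\mathrm{rank}(f;M)$.*

*(iii) The principal angle algorithm is consistent if $k=\mathrm{rank}(M)$, $d=\mathrm{rank}(f;M)$, $\lambda>0$ is fixed, and $\mathcal T$ is also core for $M$.*

Parts (i) and (ii) are Theorems 1 and 3 of [3]. Part (iii) is their Theorem 4 with the last hypothesis added. The algorithm compares $F$ with $S_{\mathcal T}$, and condition (a) allows $S_{\mathcal T}$ to miss the very directions that $f$ supplies.

**Proposition 1.** *Theorem 2(iii) is false without the hypothesis that $\mathcal T$ is core for $M$.*

Both results are proved in Appendix B.

## 5 Related Work

Theorem 1, the definitions, and the algorithms are due to Jiang et al. [3], and theirs is the only earlier proof of the theorem that we know. Two of our ingredients have counterparts there. Their Proposition 6 expresses $\mathrm{rank}(f;M)$ as the dimension of an intersection of row spaces over core histories, and they too finish with the dimension formula for a sum of subspaces. Their Proposition 2 describes linear relevance globally when all sequences have positive probability, although their proof of the theorem does not use it.

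The difference lies in where the intersection is formed. They form it on a core set $\mathcal H$ (their Definition 6). They must then show that $\mathcal H$ realizes each of the ranks involved (Propositions 3 and 4), and that the construction stays relevant when $\mathcal H$ grows (Proposition 5). The latter takes two basis extensions and an argument by contradiction. We form the intersection on $\mathcal O^*$, where there is nothing to extend, so none of these steps arises.

Treating the rows of an infinite Hankel matrix as a space of functions is classical. It goes back at least to Carlyle and Paz [4] and Fliess [5], and underlies observable operator models [6] and the system-dynamics matrix [2]; Thon and Jaeger [7] give a unified account. Choosing a basis of point evaluations is also a standard device (see [8, Lemma 12] for a recent statement). Appendix B follows the usual pattern of consistency arguments for spectral learning [3, 9, 10], and the computation of principal angles by SVD is due to Björck and Golub [11].

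## 6 Conclusions

The minimal numbers of core tests and histories for a PSR-$f$ are $\dim(W/F)$ and $\dim W$, and both can be read from the definitions once all histories are considered together. The same description of core sets yields consistency of the learning algorithms, and shows why the principal angle algorithm needs more from its tests than the other two do.

## References

[1] M. L. Littman, R. S. Sutton, and S. Singh. Predictive representations of state. *NIPS*, 2001.

[2] S. Singh, M. R. James, and M. R. Rudary. Predictive state representations: A new theory for modeling dynamical systems. *UAI*, 2004.

[3] N. Jiang, A. Kulesza, and S. Singh. Completing state representations using spectral learning. *NeurIPS*, pages 4328–4337, 2018, with supplementary material.

[4] J. W. Carlyle and A. Paz. Realizations by stochastic finite automata. *Journal of Computer and System Sciences*, 5(1):26–40, 1971.

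[5] M. Fliess. Matrices de Hankel. *Journal de Mathématiques Pures et Appliquées*, 53:197–222, 1974.

[6] H. Jaeger. Observable operator models for discrete stochastic time series. *Neural Computation*, 12(6):1371–1398, 2000.

[7] M. Thon and H. Jaeger. Links between multiplicity automata, observable operator models and predictive state representations: a unified learning framework. *JMLR*, 16:103–147, 2015.

[8] R. Jenkinson Alvarez. Prediction is not a sufficient memory state. arXiv:2610.13881, 2026.

[9] D. Hsu, S. M. Kakade, and T. Zhang. A spectral algorithm for learning hidden Markov models. *Journal of Computer and System Sciences*, 78(5):1460–1480, 2012.

[10] B. Boots, S. M. Siddiqi, and G. J. Gordon. Closing the learning-planning loop with predictive state representations. arXiv:0912.2385, 2009.

[11] Å. Björck and G. H. Golub. Numerical methods for computing angles between linear subspaces. *Mathematics of Computation*, 27:579–594, 1973.

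## Appendix

## A Proof for Sec. 3

***Proof of Theorem 1.*** Keeping only the columns in $\mathcal H$ restricts each row, viewed as a function, to $\mathcal H$. Restriction preserves inclusions and cannot increase dimension. Hence the suprema in Definitions 1 and 3 are attained at $\mathcal O^*$, and Definition 2 needs checking only at $\mathcal H=\mathcal O^*$. In particular, $\mathrm{rank}(M)=\dim S$, $\mathrm{rank}(f)=\dim F$, and $S_{\mathcal T}=S$ whenever $\mathcal T$ is core for $M$.

*Relevant components.* As $U$ ranges over $\mathbb R^{m\times n}$, the rows of $P_{U^\top f,\mathcal O^*}=U^\top P_{f,\mathcal O^*}$ range over all $n$-tuples in $F$. Definition 3 asks that these rows lie in $S$ and be linearly independent. The largest possible $n$ is therefore

$$\mathrm{rank}(f;M)=\dim(S\cap F).$$

*Core sets.* For any $\mathcal T$ and $\mathcal H$,

$$\mathrm{rank}(A_{\mathcal T,\mathcal H})=\dim\big((S_{\mathcal T}+F)|_{\mathcal H}\big)\le\dim(S_{\mathcal T}+F)\le\dim W,$$

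with equality throughout when $\mathcal T=\mathcal H=\mathcal O^*$. So a pair is core w.r.t. $f$ exactly when both inequalities are tight. This means that (a) $S_{\mathcal T}+F=W$, and (b) no nonzero function in $W$ vanishes on all of $\mathcal H$. Each condition involves only one of the two sets, so we can minimize them separately.

*Counting.* Condition (a) says that the rows indexed by $\mathcal T$ span the quotient $W/F$. Condition (b) says that the evaluations $w\mapsto w(h)$, for $h\in\mathcal H$, have zero common kernel; equivalently, they span the dual space $W^*$. Both conditions hold for $\mathcal O^*$. Every spanning set contains a basis, and no spanning set is smaller than a basis. The minimal sizes are thus

$$|\mathcal T|=\dim(W/F)=\dim W-\dim F,\qquad |\mathcal H|=\dim W^*=\dim W.$$

Substituting $\dim W=\dim S+\dim F-\dim(S\cap F)$ proves the theorem. $\square$

**Remark.** Nothing changes if Definitions 1–3 range only over finite sets. The proof gives a finite $\mathcal H$ on which restriction is injective on $W$. This $\mathcal H$ preserves all dimensions and non-inclusions among subspaces of $W$, so it can stand in for $\mathcal O^*$. Likewise, finitely many tests span $S$.

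## B Proofs for Sec. 4

For a matrix $U$ as in the template, define $\phi(h)=U_{\mathcal T}^\top P_{\mathcal T,h}+P(h)U_f^\top f(h)$. The $k$ coordinates of $\phi$ are functions in $W$, and their restrictions to $\mathcal H$ are the rows of $U^\top A$. Call $U$ *good* if these coordinates are linearly independent and their span contains $S$.

**Lemma 1.** *Suppose that (b) holds, $\hat P\to P$, and the matrices supplied to the template converge to a good $U$. Then the predictions converge to $P(o|h)$ whenever $P(h)>0$.*

*Proof.* First use exact statistics and $U$ itself. By (b), $\Phi=U^\top A$ has full row rank, so $\Phi\Phi^+=I$. Every $s\in S$ has the form $c^\top\phi$, and therefore $s|_{\mathcal H}\Phi^+=c^\top$. Applying this to the rows of the tests $o$ and $ot$ gives, for every $h\in\mathcal O^*$,

$$\beta_o^\top\phi(h)=P(ho),\qquad B_o\phi(h)=U_{\mathcal T}^\top P_{\mathcal T,ho}.$$

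Induction using Eq.(1) now gives $b(h)=\phi(h)/P(h)$ whenever $P(h)>0$, so $\beta_o^\top b(h)=P(o|h)$. The pseudo-inverse is continuous at a matrix of full row rank, and the finitely many denominators used to reach $h$ are positive. The empirical predictions therefore converge to these values. $\square$

***Proof of Theorem 2.*** Conditions (a) and (b) hold by Appendix A. Fix a sample path on which $\hat P\to P$. It suffices to show that every subsequence has a further subsequence with the correct limiting predictions. By compactness, we may therefore assume that all singular vectors and orthonormal bases computed by the algorithm converge. Their symbols now denote the limits. A limit of SVDs is an SVD of the limit, and by Lemma 1 we need only check that the limiting $U$ is good.

(i) The coordinates of $\phi$ span $W$ by (a), and are independent because $A$ is invertible.

(ii) Here $k=\dim W=\mathrm{rank}(A)$, so $U^\top A$ has rank $k$. The coordinates of $\phi$ are then a basis of $W$.

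(iii) Since $S_{\mathcal T}=S$, the row space of $P_{\mathcal T,\mathcal H}$ is $S|_{\mathcal H}$, which has dimension $k$ by (b). Also, $\hat P_{f,\mathcal H}$ eventually differs from $P_{f,\mathcal H}$ only by a nonzero rescaling of columns. The two then have equal rank, so $\hat P_{f,\mathcal H}^+\to P_{f,\mathcal H}^+$ and $C$ converges. In the limit, the rows of $Q_{\mathcal T}$ and $Q_f$ are orthonormal bases of $S|_{\mathcal H}$ and $F|_{\mathcal H}$. By (b), these spaces meet in $(S\cap F)|_{\mathcal H}$, which has dimension $d$.

We have $\|Q_{\mathcal T}Q_f^\top v\|\le\|v\|$, with equality exactly when $v^\top Q_f\in S|_{\mathcal H}$. Hence the rows of $CP_{f,\mathcal H}=\lambda V^\top Q_f$ span $(S\cap F)|_{\mathcal H}$. By (b) again, the rows of $P_{f',\mathcal O^*}$ lie in $S$. The stacked matrix for $f'$ thus has rank $k$. As in (ii), the $k$ coordinates of $\phi$ are independent, and since they lie in $S$, they form a basis of it. $\square$

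***Proof of Proposition 1.*** Let $M$ emit $0101\cdots$ deterministically, so that empirical frequencies are exact. Let $h_n$ be the prefix of length $n$. Let $e$, $u$, and $\delta$ be the indicators of $\{h_n:n\text{ even}\}$, $\{h_n:n\text{ odd}\}$, and $\{h_0\}$, respectively. Take $f=(u,\delta)^\top$. Then $S=\mathrm{span}\{e,u\}$ and $F=\mathrm{span}\{u,\delta\}$, so $k=2$, $d=1$, and $\dim W=3$.

For $\mathcal T=\{0,01\}$ and $\mathcal H=\{h_0,h_1,h_2\}$,

$$P_{\mathcal T,\mathcal H}=\begin{bmatrix}1&0&1\\1&0&1\end{bmatrix},\qquad P_{f,\mathcal H}=\begin{bmatrix}0&1&0\\1&0&0\end{bmatrix}.$$

The stacked matrix has rank 3, so the pair is core w.r.t. $f$. However, $Q_{\mathcal T}=\pm(1,0,1)/\sqrt2$ is orthogonal to the relevant row $(0,1,0)$, and the algorithm selects $f'=\pm\lambda\delta$. Every row of the stacked matrix for $f'$ is then orthogonal to $P_{1,\mathcal H}=(0,1,0)$, which gives $\beta_1=0$. At every sample size the model predicts $0$ for $P(1|0)$, whose true value is $1$. $\square$

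Here row orthonormalization means taking an orthonormal basis of the row space, as in [3, Sec. 4.2]. If step 1 is instead required to produce $k$ independent rows from exact statistics, that requirement is precisely our added hypothesis.
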